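# The Cost of Resampling in Empirical Markov Decision Processes, with Applications to Multiperiod Inventory Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An empirical Markov decision process can be solved once, or re-solved with fresh samples as the system evolves. We show that fresh samples can do harm, and we determine how much. Suppose there are $\tau$ periods, $A$ actions, single-period costs in $[0,1]$, and $n$ samples per period, and that the sample turns over $k$ times during the horizon. For $n$ above an explicit threshold, the expected excess cost is at most $80\sqrt{k\tau^3\log A/n}$, with no restriction on the state space, dynamics, or disturbance distributions. This order is attained for periodic resampling and for sliding windows. In particular, resampling after every transition needs order $\tau^4\log A/\epsilon^2$ samples per period in each solve to reach accuracy $\epsilon$, a factor $\tau$ more than solving once. Adding fresh samples while keeping the old ones carries no such penalty. We also prove that the standard inventory model escapes the penalty: order $\tau^2\log\tau/\epsilon^2$ samples suffice under every resampling schedule, even when the samples are arbitrarily dependent across periods.

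*Subject classifications:* dynamic programming: Markov; simulation; inventory/production.

## 1. Introduction

This article concerns finite-horizon Markov decision processes (MDPs) whose system equations and cost functions are known, but whose disturbance distributions can only be sampled. Cooper and Rangarajan (2012) analyze the empirical approach to such problems. One replaces each distribution by the empirical distribution of a sample, solves the resulting MDP once, and follows its optimal policy.

In discussing policy search methods whose guarantees hold only from the initial state, such as that of Ng and Jordan (2000), they suggest an alternative: draw a new sample and reoptimize after every transition. They do not analyze this alternative. It uses far more data and computation, so one might expect it to be at least as accurate. We ask whether it is.

It is not. A decision maker tends to move to states that her sample happens to flatter. If she keeps the sample, she pays for the illusion once. If she discards it, the illusion disappears, a new one takes its place, and she can be made to pay again. We show that the worst-case loss is governed by the *turnover* $k$ of the sample, which is $1$ for a single solve and $\tau$ for resampling in every period. The required sample size is of order $k\tau^3\log A/\epsilon^2$.

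We next discuss earlier work. For a single solve and a finite state space, order $\tau^3/\epsilon^2$ samples per state, action, and period are necessary and sufficient, up to logarithmic factors. See Li et al. (2024), and Azar et al. (2013) and Agarwal et al. (2020) for discounted problems. Shapiro (2006) and Chávez and Li (2026) give bounds for continuous states under regularity conditions. Results about the policy from a single solve do not apply when successive decisions come from different samples.

The standard analysis of replanning, used for sparse sampling by Kearns et al. (2002), bounds the error in the estimated action values and multiplies it by the horizon, as in Singh and Yee (1994). With the sharp error bounds for finite MDPs, this gives order $\tau^5/\epsilon^2$, times a logarithm involving the number of states. We remove one power of $\tau$ and the dependence on the number of states, and we show that no further improvement is possible. We know of no earlier bound in terms of turnover.

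It is known that re-solving a *deterministic approximation* can hurt (Cooper 2002, Secomandi 2008). In our setting the stochastic model is solved exactly, and the harm comes from sampling alone. The mechanism combines the optimizer's curse (Smith and Winkler 2006) with the nervousness of rolling plans (Carlson et al. 1979). A related effect leads Kalai and Vempala (2005) to couple the random perturbations of an online algorithm across rounds.

The proof of our upper bound follows the decision maker's own forecast of her total cost. When data are discarded, the forecast loses the optimism created by the choice of the current state. That optimism depends on the fluctuation of the empirical value function about its mean, which is of order $\tau/\sqrt n$, and not on its possibly larger bias. All discards together draw on a single selection budget of $\log A^\tau$.

Several ingredients are borrowed. Bounding selection bias by the entropy of the choice is as in Russo and Zou (2016). The use of the variance of total cost follows Azar et al. (2013), and it also appears in the central limit theorems of Milz and Shapiro (2025). Our concentration tool is an inequality of Boucheron et al. (2003).

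In summary, we obtain (1) an upper bound for general resampling schedules on arbitrary state spaces; (2) matching lower bounds, which also cover the trajectory-based scheme suggested by Cooper and Rangarajan; and (3) a deterministic sensitivity bound showing that the standard inventory model is unaffected.

Sections 2 and 3 describe the model and the schedules, and §4 states the general results. Section 5 treats inventory models, §6 gives a numerical example, and §7 concludes. The proofs are in §§S-1 to S-3, which follow the conclusion.

## 2. Markov Decision Processes

There are $\tau\ge2$ periods and a set $\mathscr A$ of $A\ge2$ actions. States and disturbances lie in arbitrary measurable spaces. If action $q$ is taken in state $x$ in period $t$ and the disturbance is $z$, then the cost is $c_t(x,q,z)\in[0,1]$ and the next state is $\psi_t(x,q,z)$. The functions $c_t$ and $\psi_t$ are known and measurable. The disturbances $Z_1,\dots,Z_\tau$ are independent with unknown distributions $F_1,\dots,F_\tau$.

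Write $Ff=\int f\,dF$. The optimal expected costs satisfy $V_{\tau+1}=0$ and

$$V_t(x)=\min_{q\in\mathscr A}F_t\big[c_t(x,q,\cdot)+V_{t+1}(\psi_t(x,q,\cdot))\big].\tag{1}$$

## 3. An Empirical Approach with Resampling

The data are mutually independent variables $Z_t^i\sim F_t$, for $t\le\tau$ and $i=1,2,\dots$, independent of the actual disturbances. We call $(Z_1^i,\dots,Z_\tau^i)$ *record* $i$. For a finite set $I$ of records, let $\hat F_t^I$ be the empirical distribution of $\{Z_t^i:i\in I\}$. Put $\hat V^I_{\tau+1}=0$ and

$$\hat g_t^I(x,q,z)=c_t(x,q,z)+\hat V_{t+1}^I(\psi_t(x,q,z)),\qquad \hat V_t^I(x)=\min_{q\in\mathscr A}\hat F_t^I\hat g_t^I(x,q,\cdot).\tag{2}$$

Let $\hat q_t^I(x)$ be the first minimizer in a fixed ordering of $\mathscr A$.

A *schedule* is a deterministic sequence of sets $I_1,\dots,I_\tau$ whose sizes satisfy $n=n_1\le\dots\le n_\tau$, and in which a discarded record never returns. In period $t$ the decision maker observes the state $X_t$ and takes the action $Q_t=\hat q_t^{I_t}(X_t)$. The *turnover* of the schedule is

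$$1+\sum_{t=1}^{\tau-1}\frac{|I_t\setminus I_{t+1}|}{n_t}.\tag{3}$$

| Schedule | Description | Turnover |
|---|---|---|
| Single solve | Keep the same $n$ records | $1$ |
| Accumulation | Add records and discard none | $1$ |
| Periodic resampling | Replace all records every $\ell$ periods | $\lceil\tau/\ell\rceil$ |
| Sliding window | Replace the oldest $n/\ell$ records every period | $1+(\tau-1)/\ell$ |
| Full resampling | Replace all records every period | $\tau$ |

Let $v_1(x)$ be the expected total cost from initial state $x$, averaged over both the data and the actual disturbances. The *regret* is $v_1(x)-V_1(x)$.

## 4. A Performance Guarantee and Its Sharpness

The first theorem bounds the regret of a schedule in terms of its turnover and initial sample size.

**THEOREM 1.** *Consider any MDP of §2 and any schedule with turnover at most $k$. If $kn\ge\tau^2\log A$, then for every $x$,*

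$$v_1(x)-V_1(x)\le80\sqrt{\frac{k\tau^3\log A}{n}}.$$

The second theorem shows that this order is attained whenever records are retired at the corresponding pace.

**THEOREM 2.** *There is a universal constant $c\in(0,1)$ with the following property. Fix integers $\tau,A\ge2$, $n\ge1$, and $\ell\in[1,\tau]$, and put $k=\tau/\ell$. There are a finite MDP and an initial state $x$ such that*

$$v_1(x)-V_1(x)\ge c\min\Big\{k,\ \sqrt{k\tau^3\log A/n}\Big\}$$

*for every schedule with $n_t\equiv n$ that uses no record in more than $\ell$ periods. Moreover, this regret is at least $ck$ times that of a single solve with $n$ records on the same MDP.*

Because regret never exceeds $\tau$, the theorems give the following corollary. Worst cases are over all MDPs of §2 with the given $\tau$ and $A$, and the implied constants are universal.

**COROLLARY 1.**

1. *For every $n$, the worst-case regret of full resampling is $\Theta\big(\min\{\tau,\ \tau^2\sqrt{\log A/n}\}\big)$.*
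2. *Let $0<\epsilon<c$. For periodic resampling and for sliding windows, the smallest $n$ that guarantees regret at most $\epsilon$ is $\Theta\big(\tau^4\log A/(\ell\epsilon^2)\big)$.*
3. *Let $0<\epsilon<c$. Under accumulation, $O(\tau^3\log A/\epsilon^2)$ initial records suffice, however often and by however much the sample is enlarged.*

The penalty therefore comes from discarding data. Reoptimizing and acquiring new data do not cause it. In a simulation setting, it can be avoided by reusing the same samples in every solve.

For $\ell=1$, the MDP in Theorem 2 is simple. Before a selling season, a retailer holds a reservation for one of $A$ statistically identical products. In each period she may exchange it for another, at a fee that rises slightly as the season approaches. Every new sample has a fixed chance of making an exchange look worthwhile, and the fees are pure loss.

In this example, and in its extension to general $\ell$, only one period is random and all relevant decisions precede it. Minimizing average cost over sampled trajectories, among all deterministic plans, is then the same problem as (2). Theorem 2 therefore also applies to resampling with the method of Ng and Jordan (2000).

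Full resampling does deliver the uniformity for which it was suggested. Its future samples are independent of the past, so the upper bound in part 1 of the corollary holds from every state and period, conditionally on any history. The price is the extra factor $\tau$ in sample size.

Infinite action spaces can be handled by discretization. Suppose the actions form the cube $[0,1]^d$ and the expression minimized in (1) is $H$-Lipschitz in $q$ in the maximum norm. Restricting actions to a grid of mesh $\epsilon/(H\tau)$ raises $V_1$ by at most $\epsilon$. Theorem 1 then applies with $\log A=O(d\log(2+H\tau/\epsilon))$.

## 5. Application to Multiperiod Inventory Models

We now consider the inventory model of Cooper and Rangarajan (2012, §5), with holding cost rate $h>0$, shortage cost rate $b>0$, and demands in $[0,\beta]$. The optimality equations are $V_t(x)=\min_{y\ge x}U_t(y)$, where

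$$U_t(y)=\int\big[b(z-y)^++h(y-z)^++V_{t+1}(\phi(y-z))\big]\,dF_t(z).$$

Here $\phi(r)=r$ for backorders and $\phi(r)=r^+$ for lost sales. The function $U_t$ is convex, and its minimizers are the optimal base-stock levels (Zipkin 2000).

Let $\tilde V_t$ be the true expected cost-to-go of given base-stock levels $\hat y_1,\dots,\hat y_\tau$. Put $\kappa=(b+h)/h$, and let $\|\cdot\|$ be the supremum norm on distribution functions. The next theorem allows each level to be computed from a different incorrect model.

**THEOREM 3.** *Let $0<\gamma\le1/(4\kappa^2)$. Suppose that, for each $t$, the level $\hat y_t$ is optimal in period $t$ for some demand distributions $G_{t,t},\dots,G_{t,\tau}$ on $[0,\beta]$ with $\|G_{t,s}-F_s\|\le\gamma$ for all $s\ge t$. Then for all $x$ and $t$,*

$$\tilde V_t(x)-V_t(x)\le8\kappa(b+h)\beta\tau\gamma.$$

Massart (1990) proves $\mathbb P[\|\hat F-F\|>\gamma]\le2e^{-2n\gamma^2}$ for an i.i.d. sample of size $n$. Applying this to the at most $\tau^2$ empirical distributions used by a schedule gives the following.

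**COROLLARY 2.** *Fix $\epsilon\in(0,2h\beta\tau]$ and $\delta\in(0,1)$. Suppose the data are i.i.d. within each period, with arbitrary dependence across periods. If*

$$n\ge32\kappa^2(b+h)^2\beta^2\tau^2\epsilon^{-2}\log(2\tau^2/\delta),$$

*then the base-stock levels produced by any given schedule satisfy*

$$\mathbb P\big[\tilde V_t(x)-V_t(x)\le\epsilon\text{ for all }x\text{ and }t\big]\ge1-\delta.$$

Under the same sampling assumption, Corollary 1 of Cooper and Rangarajan (2012) requires order $\tau^6\log\tau$ samples per period for a single solve. Qin et al. (2026), building on Xie et al. (2024), obtain order $\tau^2\log\tau$ for a single solve, without the factor $\kappa^2$. Han et al. (2026) obtain the same horizon dependence, up to logarithms, from uniform closeness of the distribution functions once $n$ is of order $\tau^4$. Corollary 2 shows that the quadratic order survives both resampling and dependence.

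The proof explains the contrast with §4. A base-stock level can be very sensitive to the data only if a long run of periods follows in which one would not order up to that level. Such runs have total length at most $\tau$.

## 6. Numerical Example

Take the reservation problem of §4 with two products, $\tau=100$, and $n=1{,}000$. Exchanges are possible in periods $1,\dots,50$, at fees that increase strictly within $(0.840,0.841)$. With probability $1/2$, independently for the two products, the reserved product fails to sell. It then costs $1$ in each of the last 50 periods. The optimal expected cost is 25.

The retailer exchanges exactly when her product has at least 17 more failures in the sample than the other product. By the normal approximation, this has probability about $0.23$.

A single solve pays at most one fee, and its regret is about $0.19$, or $0.8\%$ of the optimal cost. Full resampling uses 50 times as many observations of the season. Its regret is about $9.7$, or $39\%$.

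## 7. Conclusion

The worst-case sample requirement of an empirical MDP grows in proportion to the turnover of its data. Accumulating data avoids this growth, and so does the structure of the standard inventory model.

Our constants are not optimized. For full resampling the rate is sharp at every sample size, whereas for slower turnover we have matched the bounds only when the target regret is small. Theorem 1 uses independence across periods, which we have dispensed with only for inventory models.

## S-1. Proof of Theorem 1

Put $L=\tau\log(2A)$, so that $L\le2\tau\log A$. Write $\hat\sigma^2(g)$ for the variance of $g$ under the empirical distribution in use. Write $\mathbb E_B$ for expectation over the records in $B$, with all other records held fixed.

For $0\le\lambda\le1/(2\tau)$, let $\varphi_\lambda(y)=y-\lambda y^2$. On $[0,\tau]$ this function is concave, nondecreasing, and 1-Lipschitz, and $y-\lambda\tau^2\le\varphi_\lambda(y)\le y$. For a constant $a$,

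$$\varphi_\lambda(a+\hat Fg)=\hat F\varphi_\lambda(a+g)+\lambda\hat\sigma^2(g).\tag{S1}$$

We use Theorem 2 of Boucheron et al. (2003) in the following form. Let $Y$ be a bounded function of finitely many independent variables. Let $Y^{(j)}$ be its value when the $j$th variable is replaced by an independent copy. Let $\Sigma$ be the conditional expectation of $\sum_j((Y^{(j)}-Y)^+)^2$ given the original variables. Then, for $\theta>0$ and $\alpha>\theta^2$,

$$\log\mathbb Ee^{\theta(\mathbb EY-Y)}\le\frac{\theta^2}{\alpha-\theta^2}\log\mathbb Ee^{\alpha\Sigma}.\tag{S2}$$

We begin with two estimates for a single period.

**LEMMA S-1.** *Let $m\ge6$. Let $Z^1,\dots,Z^m$ be independent with distribution $F$, except that one of them may be a constant, and let $\hat F$ be their empirical distribution. Let $g$ take values in $[0,\tau]$. Then $\mathbb Ee^\zeta\le2$ in each of the following cases.*

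(a) *For $B\subseteq\{1,\dots,m\}$,*

$$\zeta=\frac1{32\tau^2}\Big[\sum_{i\in B}F\big[(g-g(Z^i))^2\big]-16|B|\hat\sigma^2(g)\Big].$$

(b) *For $0<\theta\le m/(4\tau)$, $\lambda\ge8\theta/m$, and $f$ with $|f(z)-f(z')|\le|g(z)-g(z')|$ for all $z,z'$,*

$$\zeta=\theta\big[(F-\hat F)f-\lambda\hat\sigma^2(g)\big].$$

*Proof.* Let $\sigma^2$ be the variance of $g$ under $F$. Delete one index, namely the exceptional one if there is one. Let $U$ be the average of $(g(Z^i)-g(Z^j))^2/2$ over pairs of the remaining indices. Then $\hat\sigma^2(g)\ge(m-1)(m-2)m^{-2}U\ge U/2$.

As in Hoeffding (1963), $U$ is the average, over orderings of the indices, of the mean over $r=\lfloor(m-1)/2\rfloor\ge m/3$ disjoint pairs. The terms for disjoint pairs are independent, lie in $[0,\tau^2/2]$, and have mean $\sigma^2$. Jensen's inequality and the bound $e^{-y}\le1-y/2$ on $[0,1]$ give

$$\mathbb Ee^{-u\hat\sigma^2(g)}\le\Big(1-\frac{u\sigma^2}{4r}\Big)^r\le e^{-u\sigma^2/4}\qquad\text{for }0\le u\le m/\tau^2.\tag{S3}$$

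For (a), the variable $a_i=F[(g-g(Z^i))^2]$ lies in $[0,\tau^2]$. It has mean $2\sigma^2$ unless $i$ is exceptional. Since $e^y\le1+2y$ on $[0,1]$,

$$\mathbb E\exp\Big(\sum_{i\in B}\frac{a_i}{16\tau^2}\Big)\le\exp\Big(\frac1{16}+\frac{|B|\sigma^2}{4\tau^2}\Big).$$

The Cauchy–Schwarz inequality and (S3) with $u=|B|/\tau^2$ give $\mathbb Ee^\zeta\le e^{1/32}$.

For (b), $f$ has variance at most $\sigma^2$ and $|f-Ff|\le\tau$. Since $e^y\le1+y+y^2$ on $[-1,1]$,

$$\mathbb Ee^{2\theta(F-\hat F)f}\le\exp\big(\tfrac12+4\theta^2\sigma^2/m\big).$$

The Cauchy–Schwarz inequality and (S3) with $u=16\theta^2/m$ give $\mathbb Ee^\zeta\le e^{1/4}$. ∎

In the next three lemmas, fix a set $I$ of $m\ge6$ records, a period $t$, and a state $x$. For $\rho\in[0,1]$, let $E^\rho$ denote expectation, given the data, over an auxiliary path. The path starts from $x$ in period $t$, follows $\hat q^I$, and has independent disturbances with distributions $(1-\rho)\hat F_s^I+\rho F_s$.

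On this path, let $X_s$ and $Q_s$ be the state and action, and let $S_s$ be the cost accumulated before period $s$. Abbreviate $\hat g_s=\hat g_s^I(X_s,Q_s,\cdot)$, and put $M_s=S_s+\hat V_s^I(X_s)\in[0,\tau]$.

**LEMMA S-2.** *For each $s\ge t$ and each triple $(a,x',q)$ of accumulated cost, state, and action, let $\zeta_s(a,x',q)$ be as in Lemma S-1, formed from the period-$s$ data and $g=\hat g_s^I(x',q,\cdot)$. In case (b), suppose $f$ is determined by $a$ and $g$. Then*

$$\mathbb E\exp\Big(E^\rho\sum_{s=t}^\tau\zeta_s(S_s,X_s,Q_s)\Big)\le e^L.$$

*Proof.* By Jensen's inequality we may move $E^\rho$ outside the exponential. Generate the path by choosing in each period, independently of the data, either a uniform index in $I$ or a fresh draw from $F_s$. Condition on these choices and on the values of the selected data points. This fixes at most one data point per period and leaves the others independent.

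Each of the at most $A^\tau$ action sequences now determines constant states and accumulated costs. Along such a sequence, $\zeta_s$ involves only data from periods $s,\dots,\tau$, and its function $g$ involves only data from periods after $s$. Integrate out the data of periods $t,t+1,\dots,\tau$ in that order. By Lemma S-1, the expectation of $\exp\sum_s\zeta_s$ is at most $2^\tau$.

The realized action sequence is one of these sequences. Summing over them gives the bound $(2A)^\tau$. ∎

The next lemma controls the effect of discarding records.

**LEMMA S-3.** *Let $B\subseteq I$, $a\in[0,t-1]$, $0\le\lambda\le1/(2\tau)$, and $0<\theta\le m/(8\tau)$. Put $Y=\varphi_\lambda(a+\hat V_t^I(x))$. Then*

$$\log\mathbb E_Be^{\theta(\mathbb E_BY-Y)}\le\frac{64\theta^2\tau^2}{m^2}\,\Gamma$$

*for a random variable $\Gamma$ with $\mathbb Ee^\Gamma\le e^{L+|B|/8}$.*

*Proof.* Replace a single value $Z_s^i$, with $s\ge t$, by $z$, and keep the policy $\hat q^I$. The law of the empirical path up to period $s$ is unchanged, and so is the policy's cost-to-go from period $s+1$. Its empirical cost therefore changes by exactly $m^{-1}E^0[\hat g_s(z)-\hat g_s(Z_s^i)]$. Reoptimizing can only lower the cost.

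Let $\Sigma$ be as in (S2), for the variables $\{Z_s^i:i\in B,\ s\ge t\}$. Because $\varphi_\lambda$ is nondecreasing and 1-Lipschitz, Jensen's inequality gives

$$m^2\Sigma\le E^0\sum_{s=t}^\tau\sum_{i\in B}F_s\big[(\hat g_s-\hat g_s(Z_s^i))^2\big].$$

Under $E^0$, the process $M_s$ is a martingale in $[0,\tau]$ whose increments have conditional variances $\hat\sigma^2(\hat g_s)$. Hence $E^0\sum_s\hat\sigma^2(\hat g_s)\le\tau^2/4$. With $\alpha=m^2/(32\tau^2)$ and $\zeta_s$ as in case (a), we obtain

$$\alpha\Sigma\le E^0\sum_s\zeta_s+|B|/8.$$

By Lemma S-2, $\Gamma=\log\mathbb E_Be^{\alpha\Sigma}$ has the stated exponential moment. Since $\theta^2\le\alpha/2$, applying (S2) conditionally on the records outside $B$ completes the proof. ∎

The last lemma controls the effect of adding records.

**LEMMA S-4.** *Suppose $m\ge256L$. Let $J\supseteq I$ and $\rho=1-m/|J|$. Then*

$$\mathbb E_{J\setminus I}\hat V_t^J(x)-\hat V_t^I(x)\le\frac{\rho\tau}{\sqrt{mL}}\,\Gamma'$$

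*for a random variable $\Gamma'\ge0$ with $\mathbb Ee^{\Gamma'}\le e^{10L}$.*

*Proof.* The value $\hat V_t^J(x)$ is at most the cost of $\hat q^I$ under the distributions $\hat F_s^J$. That cost is linear in each period's distribution, and the added data are independent across periods. Therefore $\mathbb E_{J\setminus I}\hat V_t^J(x)\le E^\rho M_{\tau+1}$.

Put $\theta=\sqrt{mL}/\tau\le m/(16\tau)$, $\lambda=8\theta/m\le1/(2\tau)$, and $\varphi=\varphi_{\rho\lambda}$. By (S1), the conditional mean of $\varphi(M_{s+1})-\varphi(M_s)$ under $E^\rho$ is

$$\rho(F_s-\hat F_s^I)\varphi(S_s+\hat g_s)-\rho\lambda\hat\sigma^2(\hat g_s)=\rho\zeta_s/\theta,$$

where $\zeta_s$ is as in case (b). Summing over $s$ and using $\theta\lambda\tau^2=8L$, we get

$$E^\rho M_{\tau+1}-\hat V_t^I(x)\le\rho\lambda\tau^2+\frac\rho\theta E^\rho\sum_s\zeta_s=\frac\rho\theta\Big(8L+E^\rho\sum_s\zeta_s\Big).$$

Take $\Gamma'=8L+(E^\rho\sum_s\zeta_s)^+$. Lemma S-2 gives $\mathbb Ee^{\Gamma'}\le e^{8L}(1+e^L)\le e^{10L}$. ∎

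*Proof of Theorem 1.* If $n<256L$, the claimed bound exceeds $\tau$, so assume $n\ge256L$. Put

$$\theta=\frac1{16\tau}\sqrt{\frac{nL}k},\qquad\lambda=\frac{8\theta}n,\qquad\varphi=\varphi_\lambda.$$

Then $\theta\le n/(16\tau)$ and $\lambda\le1/(2\tau)$. From here on, $X_t$, $Q_t$, and $S_t$ refer to the actual path. Let $\Phi_t^I=\varphi(S_t+\hat V_t^I(X_t))$.

*Step 1: decomposition.* Let $B_t=I_t\setminus I_{t+1}$. Form $J_t\subseteq I_{t+1}$ by replacing the records $B_t$ in $I_t$ with equally many records from $I_{t+1}\setminus I_t$.

The empirical cost of a true optimal policy is unbiased, so $\mathbb E\Phi_1^{I_1}\le\mathbb E\hat V_1^{I_1}(x)\le V_1(x)$. Also, $\mathbb E\varphi(S_{\tau+1})\ge v_1(x)-\lambda\tau^2$. Telescoping gives

$$v_1(x)-V_1(x)\le\lambda\tau^2+\sum_{t\le\tau}\mathbb E\big[\Phi_{t+1}^{I_t}-\Phi_t^{I_t}\big]+\sum_{t<\tau}\mathbb E\big[\Phi_{t+1}^{J_t}-\Phi_{t+1}^{I_t}\big]+\sum_{t<\tau}\mathbb E\big[\Phi_{t+1}^{I_{t+1}}-\Phi_{t+1}^{J_t}\big].\tag{S4}$$

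The three sums account for transitions, replacements, and additions.

The disturbance $Z_t$ is independent of the data and the past. By (S1), the $t$th term of the first sum is $\mathbb E\eta_t$, where

$$\eta_t=(F_t-\hat F_t^{I_t})\varphi(S_t+g)-\lambda\hat\sigma^2(g),\qquad g=\hat g_t^{I_t}(X_t,Q_t,\cdot).$$

For fixed $(a,x')$, let $Y=\varphi(a+\hat V_{t+1}^{I_t}(x'))$, and define

$$\xi_t(a,x')=\mathbb E_{B_t}Y-Y,\qquad\Lambda_t(a,x')=\log\mathbb E_{B_t}e^{\theta\xi_t(a,x')}.$$

Write $\xi_t$ and $\Lambda_t$ for their values at $(S_{t+1},X_{t+1})$. The records in $I_{t+1}\setminus I_t$ have not been used before, so they are independent of $(S_{t+1},X_{t+1})$ and the records in $I_t$. Hence the $t$th term of the second sum is $\mathbb E\xi_t$.

*Step 2: selection.* Condition on the actual disturbances. Each action sequence $\mathbf q\in\mathscr A^\tau$ then determines constant states and costs, and the quantities above can be evaluated along it. Suppose $\mathbb Ee^{G(\mathbf q)}\le e^{a}$ for every $\mathbf q$. By Jensen's inequality, the realized sequence $\mathbf Q$ satisfies

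$$\mathbb EG(\mathbf Q)\le\log\sum_{\mathbf q}\mathbb Ee^{G(\mathbf q)}\le a+\tau\log A.\tag{S5}$$

*Step 3: transitions and replacements.* We claim that, along any fixed $\mathbf q$,

$$\mathbb E\exp\Big(\sum_{t\le\tau}\theta\eta_t+\sum_{t<\tau}(\theta\xi_t-\Lambda_t)\Big)\le2^\tau.$$

To see this, perform two integrations for each of $t=1,2,\dots$ in turn.

- Integrate out $\{Z_t^i:i\in I_t\}$. Among the remaining terms, these variables occur only in $\eta_t$. Lemma S-1(b) gives a factor at most 2.
- Integrate out $\{Z_s^i:i\in B_t,\ s>t\}$. Discarded records never return, so among the remaining terms these variables occur only in $\xi_t$. The definition of $\Lambda_t$ gives a factor 1.

This proves the claim, and (S5) yields

$$\theta\,\mathbb E\Big[\sum_t\eta_t+\sum_t\xi_t\Big]\le L+\sum_t\mathbb E\Lambda_t.$$

Next apply Lemma S-3, and apply (S5) to its variable $\Gamma$. Since $\tau L\le2kn$,

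$$\sum_t\mathbb E\Lambda_t\le\sum_{t<\tau}\frac{64\theta^2\tau^2}{n_t^2}\Big(2L+\frac{|B_t|}8\Big)\le\frac{\theta^2\tau^2}n\big(256k+8(k-1)\big).$$

The term $\lambda\tau^2$ and the first two sums in (S4) therefore total at most

$$\frac L\theta+\frac{264k\theta\tau^2}n=32.5\,\tau\sqrt{kL/n}.$$

*Step 4: additions.* The records in $I_{t+1}\setminus J_t$ are independent of $(S_{t+1},X_{t+1})$ and the records in $J_t$. The function $\varphi$ is concave, nondecreasing, and 1-Lipschitz. Thus Jensen's inequality, Lemma S-4, and (S5) applied to $\Gamma'$ bound the $t$th term of the third sum by

$$11\tau\sqrt L\,\frac{1-n_t/n_{t+1}}{\sqrt{n_t}}\le22\tau\sqrt L\,\big(n_t^{-1/2}-n_{t+1}^{-1/2}\big).$$

These terms sum to at most $22\tau\sqrt{L/n}$. The regret is therefore at most $54.5\,\tau\sqrt{kL/n}\le80\sqrt{k\tau^3\log A/n}$. ∎

## S-2. Proof of Theorem 2

**LEMMA S-5.** *Let $\hat p$ be the mean of $n$ independent fair bits, and let $\nu\in[1,n]$ be an integer. Then $\mathbb P[\hat p\le\frac12-\sqrt{\nu/(32n)}]\ge11^{-\nu}$.*

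*Proof.* A sum $R$ of $j$ independent fair signs has $\mathbb ER^2=j$ and $\mathbb ER^4\le3j^2$. The Paley–Zygmund inequality and symmetry give $\mathbb P[R\le-\sqrt j/2]\ge3/32>1/11$.

Divide $n$ signs into $\nu$ groups, each of size at least $n/(2\nu)$. With probability at least $11^{-\nu}$, this event occurs in every group. The total is then at most $-\sqrt{n\nu/8}$, which is the claim. ∎

*Proof of Theorem 2.* Put $T=\lfloor\tau/2\rfloor$, $d=\min\{\ell,T\}$, and $N=A^d$. Define

$$\nu=\min\{n,\lceil\log_{11}N\rceil\},\qquad f=\min\big\{1,\ T\sqrt{\nu/(32n)}\big\}.$$

*The MDP.* There are $N$ products, identified with the words in $\mathscr A^d$. One of them is reserved initially.

Round $i$ consists of the $d$ periods starting with $t_i=1+(i-1)(d+\ell-1)$. Let $r$ be the number of rounds that fit in the first $T$ periods. Then $r\ge T/(3\ell)\ge k/9$. Fix fees with $f/2<f_1<\dots<f_r<f$.

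In period $t_i$, playing the first letter of the reserved product keeps that product for the round, at no cost. Playing any other letter costs $f_i$, and the word spelled by the $d$ actions of the round becomes the reserved product. Actions outside the rounds have no effect.

The only random disturbance is $Z_{T+1}$, which consists of one independent fair bit for each product. If the reserved product's bit is 1, a cost of 1 is incurred in each of periods $T+1,\dots,2T$. All products have the same expected cost, so the regret equals the expected total of the fees paid.

*The decision in a round.* Let $\hat p_j$ be the mean of product $j$'s bit over the records $I_{t_i}$. Suppose some product $j$, whose first letter differs from that of the reserved product $j_0$, satisfies

$$T(\hat p_{j_0}-\hat p_j)\ge f.\tag{S6}$$

Then never exchanging is strictly suboptimal in the empirical MDP. So is any plan that keeps the product in round $i$ and exchanges later, because moving all of its exchanges one round earlier lowers its fees. Hence the fee $f_i$ is paid.

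The previous round, if there is one, ended $\ell$ periods before $t_i$. The set $I_{t_i}$ therefore contains no record used in an earlier round, and its data are independent of $j_0$. Given $j_0$, we have $\hat p_{j_0}\ge1/2$ with probability at least $1/2$.

There are at least $N/2$ eligible products $j$. By Lemma S-5, each independently satisfies $\hat p_j\le\frac12-\sqrt{\nu/(32n)}$ with probability at least $1/(11N)$. Thus (S6) holds for some eligible $j$ with probability at least $\frac12(1-e^{-1/22})\ge1/46$. The regret is at least $rf/92$.

*The bounds.* Since $T\ge\tau/3$ and $d\ge\ell/3$, we have $\nu\ge\min\{n,\ell\log A/8\}$. Consequently,

$$f\ge\tfrac1{48}\min\big\{1,\ \tau\sqrt{\ell\log A/n}\big\}.$$

Together with $r\ge k/9$ and $k=\tau/\ell$, this proves the first assertion.

Every product can be reached in two exchanges and the fees increase, so a single solve pays at most two fees. Its regret is at most $2f$, which proves the second assertion. ∎

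## S-3. Proof of Theorem 3

For any demand distributions $G_t$ on $[0,\beta]$, let $u_t$ be the right derivative of the corresponding $U_t$, and put $u_{\tau+1}=0$. The right derivative of $V_t$ is $u_t^+$. Backward induction shows, for both choices of $\phi$, that $u_t=-b$ on $(-\infty,0)$ for $t\le\tau$ and that

$$u_t(y)=\int\chi_t(y-z)\,dG_t(z),\qquad\chi_t(r)=\begin{cases}-b,&r<0,\\ h+u_{t+1}(r)^+,&r\ge0.\end{cases}\tag{S7}$$

The functions $u_t$ and $\chi_t$ are nondecreasing. Since $u_t(\beta)\ge h$, all optimal levels lie in $[0,\beta]$.

*Step 1: two extreme models.* On $[0,\beta)$, define $\overline F_s=\min\{F_s+\gamma,1\}$ and $\underline F_s=(F_s-\gamma)^+$. Set both equal to 0 below 0 and equal to 1 from $\beta$ on. Let $\overline u_t$ and $\underline u_t$ be the corresponding derivatives.

By (S7) and induction, the derivative of every model within distance $\gamma$ of the truth lies between $\underline u_t$ and $\overline u_t$. Comparisons of this kind go back to Karlin (1960).

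From now on $u_t$ refers to the true model, and $y_t^*$ is a true optimal level. For $y$ strictly between $\hat y_t$ and $y_t^*$, the true derivative and the derivative of the model defining $\hat y_t$ lie on opposite sides of zero, weakly. Hence $\underline u_t(y)\le0$ and $|u_t(y)|\le\overline u_t(y)-\underline u_t(y)$.

Also, $U_t(\max\{x,\hat y_t\})-V_t(x)\le U_t(\hat y_t)-U_t(y_t^*)$ for every $x$. Summing these one-period losses gives

$$\tilde V_t(x)-V_t(x)\le\int_0^\beta\sum_{s\le\tau:\ \underline u_s(y)\le0}\big(\overline u_s(y)-\underline u_s(y)\big)\,dy.\tag{S8}$$

*Step 2: three estimates.* Fix $y\in[0,\beta)$. Let $t_1<\dots<t_r$ be the periods in the sum in (S8), and let $t_{r+1}=\tau+1$. Put

$$\omega_j=\sup_{0\le x\le y}\big(\overline u_{t_j}(x)-\underline u_{t_j}(x)\big),$$

so that $\omega_{r+1}=0$. Fix $j\le r$, and write $t=t_j$, $t'=t_{j+1}$, and $d=t'-t$. Let $p_s$ be the probability, under $\underline F$, that total demand in periods $t,\dots,s-1$ is at most $y$. In particular, $p_t=1$.

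First, iterating (S7) with $u^+\ge u$ gives $0\ge\underline u_t(y)\ge-b+h\sum_{s=t+1}^{\tau+1}p_s$. Therefore

$$\sum_{s=t}^{t'-1}p_s\le\min\{d,\kappa\}.\tag{S9}$$

Second, using $u^+\ge0$ in (S7) gives $0\ge-b+(b+h)p_{t+1}$. Therefore

$$p_{t'}\le p_{t+1}\le1-1/\kappa.\tag{S10}$$

Third, $\overline u_s(y)^+\le h+\overline u_{s+1}(y)^+$ for every $s$. Moreover, $\overline u_{t'}(y)^+\le\omega_{j+1}$, because $\underline u_{t'}(y)\le0$. So for $t\le s<t'$ and $0\le x\le y$, the nonincreasing function $z\mapsto\overline\chi_s(x-z)$ on $[0,\beta]$ has oscillation at most $b+hd+\omega_{j+1}$.

*Step 3: summation.* The integrals of a monotone function under two distributions differ by at most its oscillation times the supremum distance between the distribution functions. Since $\|\overline F_s-\underline F_s\|\le2\gamma$, (S7) gives, for these $s$ and $x$,

$$(\overline u_s-\underline u_s)(x)\le2\gamma(b+hd+\omega_{j+1})+\int_{[0,x]}(\overline u_{s+1}-\underline u_{s+1})(x-z)\,d\underline F_s(z).$$

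Iterate this inequality from $s=t$ to $s=t'-1$. Using (S9), (S10), $h\kappa=b+h$, and $2\gamma\kappa\le1/(2\kappa)$, we obtain

$$\begin{aligned}\omega_j&\le2\gamma(b+hd+\omega_{j+1})\min\{d,\kappa\}+\Big(1-\frac1\kappa\Big)\omega_{j+1}\\&\le4\gamma(b+h)(t_{j+1}-t_j)+\Big(1-\frac1{2\kappa}\Big)\omega_{j+1}.\end{aligned}$$

The gaps $t_{j+1}-t_j$ total at most $\tau$, so summing over $j$ yields $\sum_j\omega_j\le8\kappa(b+h)\tau\gamma$. This bounds the integrand in (S8), and the theorem follows. ∎
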